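# SHARP RECOVERY THRESHOLDS FOR GEOMETRIC MODULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing among candidate clusterings without labels requires a score that ranks the correct clustering first. *Geometric modularity* is such a score, proposed for tuning DB-SCAN. On $\eta$-regular, $\gamma$-well-separated data, the planted clustering is known to maximize it when the resolution $\rho$ satisfies $\eta^3/4<\rho<(1+\gamma)^2/\eta^3$. With two or more clusters, this interval is empty unless $\gamma<0.75$ and $\eta<1.52$. In this work, under a weaker separation assumption, we determine both endpoints of the range of resolutions that guarantees recovery, for all $\gamma\ge1$ and $\eta\ge2(1+\gamma)^2$. For large $\gamma$ we also find the exact largest $\eta$ below which a good resolution always exists. It is asymptotic to $\gamma^3/5$, and it becomes $\Theta(\gamma^{3+2/m})$ for data in $\mathbb R^m$. Finally, we show that regularity is unnecessary for $k$ clusters once $\gamma\ge 5k/2+1$, which for $k\geq3$ is optimal up to an additive $5/2$.

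## 1 INTRODUCTION

Most clustering algorithms return different partitions as their hyperparameters vary. DB-SCAN (Ester et al., 1996), for example, depends on a radius, and without labels it is unclear which radius to trust. The paper *Clustering Data with Geometric Modularity*, cited below as [GM], proposes to score each candidate by a Euclidean analogue of network modularity and to keep the best one.

The main theorem of [GM] (Theorem 3.2 there) supports this rule on data described by two parameters. The separation $\gamma$ measures the gaps between clusters. The regularity $\eta$ limits how much a point's mean squared distance to the data can deviate from the scale of the instance. The theorem says that the planted clustering has the highest score whenever the resolution satisfies
$$\eta^3/4<\rho<(1+\gamma)^2/\eta^3. \tag{1}$$
This requires $\eta<(2(1+\gamma))^{1/3}$. However, separation itself forces $\eta\ge(1+\gamma)^2/2$, as we show in Section 3. So (1) gives no guarantee for any $\gamma\ge0.75$, where clustering should be easiest.

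**Our Results**: We weaken the separation assumption of [GM] and prove three results, each with counterexamples that show its limits.

1. *The exact range of resolutions* (Theorem 3.2). The planted clustering is the unique maximizer for $\rho_-<\rho<\rho_+$. For $\gamma\ge1$ and $\eta\ge2(1+\gamma)^2$ the endpoints are
$$\rho_-=\frac{608(1+\gamma)^2+726}{(8(1+\gamma)^2+19)^2},\qquad \rho_+=\frac{0.19(1+\gamma)^4}{\eta^2},$$
and neither can be improved. The lower endpoint does not depend on $\eta$.

2. *Recovery without regularity* (Theorem 3.6). With $k$ clusters and $\gamma\ge5k/2+1$, an explicit resolution succeeds on every instance. For $k\ge3$ and $\gamma<5k/2-3/2$, all resolutions can fail. For $\gamma\ge160k$ we characterize the successful resolutions of each individual instance: it is enough to check single merges and single splits.

3. *The largest tolerable irregularity* (Theorem 3.7). For $\gamma\ge31$, the threshold below which every instance has a successful resolution is exactly $\eta=\frac1{10}(1+\gamma)^2\sqrt{4(1+\gamma)^2+9}$. Thus the exponent $1/3$ implied by (1) improves to the optimal exponent $3$. In $\mathbb R^m$ the optimal exponent is $3+2/m$.

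All the recovery guarantees carry over to DB-SCAN tuned by geometric modularity (Corollary 3.8).

**Additional related work**: We know of no recovery guarantee for geometric modularity beyond that of [GM], whose data model adapts one of Arora et al. (2018). Several of our ideas come from graph modularity (Newman, 2006). The necessary conditions given by one merge or one split are due to Reichardt & Bornholdt (2006). Fortunato & Barthélemy (2007) showed that small communities can be merged. Lancichinetti & Fortunato (2011) gave graphs on which every resolution either splits a large community or merges two small ones. Our unrecoverable instances are Euclidean versions of their design. Lu et al. (2020) derived asymptotic bounds on the resolution for block models. Louf et al. (2023) showed that two-part cuts decide whether a connected component is split, and Lemma 3.3 uses the same principle.

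Davis & Sethuraman (2018) study modularity on random geometric graphs, and Han et al. (2026) use distances to calibrate the null model of a graph. Both concern different objectives from the one studied here.

## 2 GEOMETRIC MODULARITY

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ be points, not all equal, with repetitions allowed. We identify points with their indices and write $X=[n]$. Put $D_i=\sum_j\|\mathbf x_i-\mathbf x_j\|^2$ and $Z=\sum_iD_i$. As defined in [GM], the geometric modularity of a partition $\mathcal S$ at resolution $\rho>0$ is
$$G^\rho(\mathcal S)=\sum_{S\in\mathcal S}\sum_{i,j\in S}\Big(\rho\frac{D_iD_j}{Z}-\|\mathbf x_i-\mathbf x_j\|^2\Big).$$

We work with averages. For nonempty $A,B\subseteq X$, let $d(A,B)$ be the mean of $\|\mathbf x_i-\mathbf x_j\|^2$ over $A\times B$, and write $i$ for $\{i\}$. Define
$$t_A=d(A,X),\qquad \tau=d(X,X)=Z/n^2,\qquad \theta(A,B)=\frac{\tau\,d(A,B)}{t_At_B}.$$
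The mean of the summand of $G^\rho$ over $A\times B$ is
$$w(A,B)=\frac{\rho\,t_At_B}{\tau}-d(A,B)=\frac{t_At_B}{\tau}\big(\rho-\theta(A,B)\big). \tag{2}$$
Let $W(A,B)=|A||B|\,w(A,B)$, with $W=0$ if either set is empty. Merging two parts $A$ and $B$ changes $G^\rho$ by $2W(A,B)$, so it helps exactly when $\rho>\theta(A,B)$.

**Basic Properties of Geometric Modularity**: We use three elementary facts.

**(P1)** The function $\sqrt d$ satisfies the triangle inequality on sets. This is Minkowski's inequality for independent uniform samples from the three sets. In particular, $\sqrt{t_A}\le\sqrt{t_B}+\sqrt{d(A,B)}$.

**(P2)** Let $\mu_A$ be the mean of $A$ and $V_A$ the mean squared distance from $A$ to $\mu_A$. Then $d(A,B)=\|\mu_A-\mu_B\|^2+V_A+V_B$, so $d(B,B)\le2d(A,B)$. With $\sigma^2=V_X$ we get
$$\tau=2\sigma^2,\qquad t_i=\sigma^2+\|\mathbf x_i-\mu_X\|^2,\qquad t_A\ge\tau/2.$$

**(P3)** We have $\theta(A,B)\le2$. Indeed, Cauchy–Schwarz gives $\sigma\|\mathbf x_i-\mu_X\|+\sigma\|\mathbf x_j-\mu_X\|\le\sqrt{t_it_j}$. Hence $\tau\|\mathbf x_i-\mathbf x_j\|^2\le2t_it_j$, and we average over $A\times B$.

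## 3 THEORETICAL INSIGHTS

This section states the results and the lemmas behind them. The proofs are in Appendix A.

**Beyond-worst-case instances**: An *instance* is a dataset with a partition $\mathcal C=\{C_1,\dots,C_k\}$ and a scale $b>0$. We require $k\ge2$ and, as in [GM], $|C_\ell|\ge n/(10k)$ for all $\ell$. A *cut* is a partition $(A,B)$ of one cluster into two nonempty sets.

**Definition 3.1.** *Let $\gamma>0$ and $\eta\geq1$. An instance is*

1. *$\eta$-regular if $b^2/\eta\le t_i\le\eta b^2$ for every $i$;*
2. *$\gamma$-separated if points in different clusters are at distance at least $(1+\gamma)b$, and every cut has $d(A,B)\le b^2/4$.*

Regularity is the notion used in [GM]. In place of our condition on cuts, [GM] requires each point to have 51% of its cluster within distance $b/4$. Any two points of a cluster then share such a neighbor, so the cluster has diameter at most $b/2$. Every $\gamma$-well-separated instance of [GM] with $k\geq2$ is therefore $\gamma$-separated.

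A point $i$ in the smallest cluster has $t_i\ge(1+\gamma)^2b^2/2$, so $\eta\ge(1+\gamma)^2/2$. If the interval (1) is nonempty, then also $\eta^3<2(1+\gamma)$. Together these give $(1+\gamma)^5<16$, and hence $\gamma<0.75$ and $\eta<1.52$.

The *window* $\mathcal W$ of an instance is the set of $\rho>0$ for which $\mathcal C$ is the unique maximizer of $G^\rho$ over all partitions. An instance is *unrecoverable* if $\mathcal C$ is a maximizer for no $\rho>0$.

**Structural properties of beyond-worst-case instances**: Our main theorem identifies the resolutions that succeed on all instances with given parameters.

**Theorem 3.2.** *Let*
$$\rho_-=\frac{608(1+\gamma)^2+726}{(8(1+\gamma)^2+19)^2}\le\frac{9.5}{(1+\gamma)^2},\qquad \rho_+=\frac{0.19\,(1+\gamma)^4}{\max\{\eta,\,2(1+\gamma)^2\}^2}.$$

*(a) On every $\eta$-regular, $\gamma$-separated instance, $\mathcal C$ is the unique maximizer of $G^\rho$ if $\rho_-<\rho<\rho_+$, and also if (1) holds.*

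*(b) Let $\gamma\ge1$ and $\eta\ge2(1+\gamma)^2$. If $0<\rho<\rho_-$ or $\rho>\rho_+$, there is an $\eta$-regular, $\gamma$-separated instance on which $\mathcal C$ does not maximize $G^\rho$.*

For example, when $\gamma\ge15$, the single choice $\rho=10/(1+\gamma)^2$ succeeds for every $\eta\le(1+\gamma)^3/8$, whatever the scale, dimension and number of clusters.

The proof uses three lemmas about the quantities
$$\rho_{\rm split}=\max_{\text{cuts }(A,B)}\theta(A,B),\qquad \rho_{\rm merge}=\min_{\ell\ne\ell'}\theta(C_\ell,C_{\ell'}),\qquad \rho_{\rm pair}=\min_{\ell\ne\ell'}\ \min_{i\in C_\ell,\,j\in C_{\ell'}}\theta(i,j).$$
If there are no cuts, we set $\rho_{\rm split}=0$.

**Lemma 3.3.** *Every instance satisfies $(\rho_{\rm split},\rho_{\rm pair})\subseteq\mathcal W\subseteq(\rho_{\rm split},\rho_{\rm merge})$. If $\rho<\rho_{\rm split}$ or $\rho>\rho_{\rm merge}$, then $\mathcal C$ is not a maximizer.*

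**Lemma 3.4.** *Every $\gamma$-separated instance has $\rho_{\rm split}\le\rho_-$.*

**Lemma 3.5.** *If $\gamma\ge5/2$, every $\gamma$-separated instance with $\max_it_i\le\eta b^2$ has $\rho_{\rm pair}\ge\rho_+$.*

**Removing regularity**: [GM] motivates regularity by noting that, without it, two well-separated clusterings of one dataset can coexist. Such clusterings have different scales $b$, so a resolution that depends on $b$ can still distinguish them. The next theorem shows how much separation this takes.

**Theorem 3.6.** *Consider $\gamma$-separated instances with $k$ clusters, with no regularity assumption.*

*(a) If $\gamma\ge5k/2+1$, then $b^2n^2/Z\in\mathcal W$.*

*(b) If $k\ge3$ and $\gamma<5k/2-3/2$, some instance on the real line is unrecoverable.*

*(c) If $\gamma\ge160k$, then $\mathcal W=(\rho_{\rm split},\rho_{\rm merge})$.*

Part (c) says that $\mathcal C$ is the unique global maximizer as soon as every merge of two clusters and every split of one cluster in two lowers the score. This includes resolutions above $\rho_{\rm pair}$, where some points of different clusters attract each other and the pair-by-pair argument of [GM] does not apply.

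**The largest tolerable irregularity**: We now let $k$ be arbitrary and allow the resolution to depend on the instance.

**Theorem 3.7.** *Let $\gamma\ge31$, and consider $\eta$-regular, $\gamma$-separated instances.*

*(a) Let $\eta^*=\frac1{10}(1+\gamma)^2\sqrt{4(1+\gamma)^2+9}$. If $\eta<\eta^*$, every instance has a nonempty window. If $\eta>\eta^*$, some instance is unrecoverable.*

*(b) There are absolute constants $c_1,c_2>0$ such that the following holds for every $m\ge1$. If $\eta\le c_1(1+\gamma)^{3+2/m}$, every instance in $\mathbb R^m$ has a nonempty window. If $\eta\ge c_2(1+\gamma)^{3+2/m}$, some instance in $\mathbb R^m$ is unrecoverable.*

**Tuning DB-SCAN with geometric modularity**: DB-SCAN calls a point *core* if its $\varepsilon$-ball contains at least minPoints points. It builds clusters by linking each core point to the points in its ball. We treat any outliers as singletons.

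**Corollary 3.8.** *On a $\gamma$-separated instance, run DB-SCAN with $\mathrm{minPoints}\le\min_\ell|C_\ell|$ for a set of radii that meets $[b,(1+\gamma)b)$. For every $\rho\in\mathcal W$, the candidate with the highest $G^\rho$ is $\mathcal C$.*

**Discussion**: These results concern the ranking that the objective produces. As in [GM], generating $\mathcal C$ as a candidate is easy. We do not claim that Theorem 3.2 is sharp when $\gamma<1$ or $\eta<2(1+\gamma)^2$, and the constants $160$ and $31$ are not optimized. Exactness refers to Definition 3.1. For the narrower class of [GM], the endpoint $\rho_+$ and all exponents remain optimal, and the leading constants of $\rho_-$, $\eta^*$ and $5k/2$ are optimal within 3% (Remark A.1).

## CONCLUSION AND FUTURE WORK

Geometric modularity recovers separated clusters on a much larger class of inputs than was known, and on that class its limits can be computed exactly. Two questions remain open: the exact range of resolutions when $\eta<2(1+\gamma)^2$, and whether the stability heuristic that [GM] uses to select $\rho$ provably lands in the window.

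## REFERENCES

[GM] *Clustering Data with Geometric Modularity.* Manuscript, authors not listed.

S. Arora, W. Hu and P. Kothari. An analysis of the t-SNE algorithm for data visualization. *COLT*, 2018.

E. Davis and S. Sethuraman. Consistency of modularity clustering on random geometric graphs. *Ann. Appl. Probab.* 28:2003–2062, 2018.

M. Ester, H.-P. Kriegel, J. Sander and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.

S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS* 104:36–41, 2007.

T. Han, D. Kim, J. Kim and T. Ha. Representation-aware modularity with a distance-calibrated null model. arXiv:2610.07088, 2026.

A. Lancichinetti and S. Fortunato. Limits of modularity maximization in community detection. arXiv:1107.1155, 2011.

B. Louf, C. McDiarmid and F. Skerman. Modularity and graph expansion. arXiv:2312.07521, 2023.

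X. Lu, B. Cross and B. Szymanski. Asymptotic resolution bounds of generalized modularity and multi-scale community detection. *Information Sciences* 525, 2020.

M. E. J. Newman. Modularity and community structure in networks. *PNAS* 103:8577–8582, 2006.

J. Reichardt and S. Bornholdt. Statistical mechanics of community detection. *Phys. Rev. E* 74:016110, 2006.

## A PROOFS OF SECTION 3

Rescale so that $b=2$, and put
$$s=2(1+\gamma)>2,\qquad U=4\eta,\qquad p_\ell=|C_\ell|/n.$$
We call $|A|/n$ the *mass* of $A$. Separation now says that different clusters are at distance at least $s$ and that cuts have $d(A,B)\le1$. Regularity says that $4/\eta\le t_i\le U$. Separation alone gives three facts.

**(F1)** If $i$ lies in a cluster $C$, then $d(i,C)\le1$, by the cut $(i,C\setminus\{i\})$ when $|C|>1$. Hence $d(A,C)\le1$ for all nonempty $A\subseteq C$. By (P1), $\sqrt{t_i}\le\sqrt{t_C}+1$.

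**(F2)** We have $1-p_\ell\ge(k-1)/(10k)\ge1/20$. Hence $t_A\ge(1-p_\ell)s^2\ge s^2/20$ for $A\subseteq C_\ell$.

**(F3)** By convexity, $\sum_\ell p_\ell^2$ is largest when $k-1$ of the masses equal $1/(10k)$. Hence $1-\sum_\ell p_\ell^2\ge0.19(1-1/k)$, and $\tau\ge s^2(1-\sum_\ell p_\ell^2)\ge0.095s^2$.

In every construction below, $p_\ell=1/(10k)$ for $\ell\ge2$, and $C_1$ has the remaining mass. All masses are rational, so they can be realized by repeating points. By (F2), the inequality $t_i\ge4/\eta$ holds automatically when $s\ge4$ and $\eta\ge5$. This covers each construction that must be regular.

*Proof of Lemma 3.3.* By (2), splitting along a cut that attains $\rho_{\rm split}$ does not lower the score if $\rho\le\rho_{\rm split}$, and raises it if the inequality is strict. The same holds for a merge attaining $\rho_{\rm merge}$ when $\rho\ge\rho_{\rm merge}$. This proves the second inclusion and the last claim.

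Now let $\rho_{\rm split}<\rho<\rho_{\rm pair}$. Pairs from different clusters have negative weight. So intersecting the parts of a partition $\mathcal S$ with the clusters raises its score, unless $\mathcal S$ already refines $\mathcal C$. If $\mathcal S\ne\mathcal C$ refines $\mathcal C$, then
$$G^\rho(\mathcal C)-G^\rho(\mathcal S)=\sum_\ell\ \sum_{A\in\mathcal S,\ A\subsetneq C_\ell}W(A,C_\ell\setminus A)>0.\qquad\square$$

*Proof of Lemma 3.4.* With $z=s^2>4$, we have
$$\rho_-=\frac{38z+181.5}{(z+9.5)^2}=2-\frac{2z^2-1}{(z+9.5)^2}. \tag{3}$$
Fix a cut $(A,B)$ of a cluster $C$ of mass $q$. Put $R=X\setminus C$, $p=1-q$, $a=|A|/|C|$ and $\delta=d(A,B)\le1$. Then
$$t_A=u_A+q(1-a)\delta,\qquad t_B=u_B+qa\delta, \tag{4}$$
where
$$u_A=qa\,d(A,A)+p\,d(A,R),\qquad u_B=q(1-a)\,d(B,B)+p\,d(B,R).$$
Both $u_A$ and $u_B$ are at least $pz$. Expanding $\tau$ over the sets $A,B,R$ gives
$$\tau=2q\big(au_A+(1-a)u_B\big)+2q^2a(1-a)\delta+p^2d(R,R).$$
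Comparing with the product of the two expressions in (4) yields the identity
$$\tau\delta=2(t_At_B-u_Au_B)+p^2\delta\,d(R,R).$$
Equivalently,
$$\theta(A,B)=2-\frac{2-\xi}{\Pi},\qquad\text{where}\quad \xi=\frac{p^2\delta\,d(R,R)}{u_Au_B},\quad \Pi=\frac{t_At_B}{u_Au_B}.$$
By (4) and the AM–GM inequality, $\Pi\le(1+q/(2pz))^2$.

If $k=2$, then $R$ is a cluster, so $d(R,R)\le1$ and $\xi\le z^{-2}$. Also $q/p\le19$. Therefore
$$\theta(A,B)\le2-\frac{2-z^{-2}}{(1+9.5/z)^2}=\rho_-.$$

If $k\ge3$, then $p\ge1/15$ and $q/p\le14$. By (P2), $d(R,R)\le2d(A,R)\le2u_A/p$, so $\xi\le2/z$. Therefore
$$\theta(A,B)\le2-\frac{2z(z-1)}{(z+7)^2}\le2-\frac{2z^2}{(z+9.5)^2}<\rho_-.$$
The middle step holds because $(z-1)(z+9.5)^2-z(z+7)^2=4z^2+22.25z-90.25>0$ for $z\ge4$. $\square$

*Proof of Lemma 3.5.* Here $s\ge7$. Increasing $U$ if necessary, assume $U\ge2s^2$. Then $\rho_+=0.19s^4/U^2\le0.0475$.

Let $i\in C$ and $j\in C'$ lie in different clusters, of masses $p$ and $p'$. If $d(i,j)\ge2s^2$, then (F3) gives $\theta(i,j)\ge\rho_+$. Otherwise (P1) and (F1) give
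$$d(C,C')\le(\sqrt2s+2)^2\le3s^2-1.$$

Define the *excess* of an ordered pair of points as their squared distance, minus $s^2$ if they lie in different clusters. Every excess is nonnegative, and the mean excess is $E=\tau-s^2(1-\sum_\ell p_\ell^2)$. The pairs with at least one point in $C$ contribute to $E$ exactly
$$2p\big(t_C-(1-p)s^2\big)-p^2d(C,C)\ \ge\ 2p(t_C-s^2)+p^2(2s^2-1).$$
The same bound holds for $C'$. The pairs counted for both clusters contribute
$$2pp'\big(d(C,C')-s^2\big)\le(p^2+p'^2)(2s^2-1).$$

Let $u=\max\{t_C/s^2-1,0\}$, define $u'$ likewise for $C'$, and put $v=u+u'$. Count the pairs that meet $C$ if $u>0$, together with those that meet $C'$ if $u'>0$. The bounds above give $E\ge2s^2(pu+p'u')\ge0.2s^2v/k$. By (F3),
$$\frac{\tau}{s^2}\ge0.19-\frac{0.19-0.2v}{k}.$$

If $v\ge0.95$, then $\tau\ge0.19s^2$, and so $\theta(i,j)\ge\rho_+$.

If $v<0.95$, then $k\ge2$ gives $\tau\ge0.095(1+v)s^2$. By (F1), $t_i\le(s+1)^2(1+u)$, and similarly for $j$. Thus
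$$t_it_j\le(s+1)^4(1+v/2)^2\le\tfrac98(s+1)^4(1+v).$$
It follows that $\theta(i,j)\ge0.095\cdot\frac89\cdot(\frac78)^4>0.049>\rho_+$. $\square$

*Proof of Theorem 3.2.* (a) Suppose $\rho_-<\rho<\rho_+$. By (3), $\rho_-\ge19/(s^2+9.5)$, while $\rho_+\le0.0475$. This forces $s\ge7$, so Lemmas 3.3–3.5 give $\rho\in\mathcal W$.

Regularity places $\tau$ and every $t_A$ in $[4/\eta,4\eta]$. Hence $\rho_{\rm split}\le\eta^3/4$ and $\rho_{\rm pair}\ge(1+\gamma)^2/\eta^3$, which is the computation of [GM]. Lemma 3.3 then covers (1).

(b) Let $e_0,e_1,\dots$ be orthonormal vectors.

*The lower endpoint.* Take $k=2$. Let $C_1$ consist of a set $A$ of $19N$ points at $e_1/2$ and a set $B$ of $19N$ points at $-e_1/2$. Let $C_2$ consist of the $2N$ points
$$\sqrt{s^2-3/4}\;e_2+e_{2+j}/\sqrt2,\qquad 1\le j\le2N.$$
Both clusters have diameter $1$, and every distance between them equals $s$. So the instance is $\gamma$-separated and $\eta$-regular. We have $t_A=t_B=(s^2+9.5)/20$, and $\tau\to(38s^2+181.5)/400$ as $N\to\infty$. Thus $\theta(A,B)\to\rho_-$. By Lemma 3.3, any fixed $\rho<\rho_-$ fails for large $N$.

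*The upper endpoint.* For $k\geq3$, place all of $C_\ell$ at the site
$$\mathbf z_\ell=\frac{s}{\sqrt2}e_\ell\quad(\ell\le k-2),\qquad \mathbf z_\ell=\frac{s}{\sqrt2}e_\ell+\sqrt{U-s^2}\;e_0\quad(\ell=k-1,k). \tag{5}$$
Squared distances between distinct sites are $s^2$ or $U$, so the instance is $\gamma$-separated and $\eta$-regular. As $k\to\infty$, we have $\tau\to0.19s^2$ and $t_{C_{k-1}}=t_{C_k}\to U$. Thus $\theta(C_{k-1},C_k)\to0.19s^4/U^2=\rho_+$. By Lemma 3.3, any fixed $\rho>\rho_+$ fails for large $k$. $\square$

*Proof of Theorem 3.6.* (a) Here $s\ge5k+4\ge14$, and the proposed resolution is $4/\tau=2/\sigma^2$. If a cut has $d(A,B)>0$, its points are not all at $\mu_X$, so $t_At_B>\sigma^4$ by (P2). Hence, for any $\gamma$,
$$\rho_{\rm split}<2/\sigma^2. \tag{6}$$

Let $i\in C$ and $j\in C'\ne C$. The identity $\sum_\ell p_\ell(t_{C_\ell}-\sigma^2)=\sigma^2$ has nonnegative terms. It follows that
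$$\tfrac12(t_C+t_{C'})\le(5k+1)\sigma^2\le(s-3)\sigma^2.$$
By (F1) and concavity of the square root,
$$(t_it_j)^{1/4}\le\tfrac12\big(\sqrt{t_i}+\sqrt{t_j}\big)\le\sigma\sqrt{s-3}+1<\sigma\sqrt s.$$
For the last step, (F3) gives $\sigma(\sqrt s-\sqrt{s-3})>3\sigma/(2\sqrt s)\ge1.5\sqrt{0.0475s}>1$. Therefore $\theta(i,j)>2/\sigma^2$, and Lemma 3.3 applies.

(b) Here $s<5k-1$. Divide $C_1$ evenly into $A$ at $-1$ and $B$ at $0$. Put $C_\ell$ at $(\ell-1)s$ for $2\le\ell\le k-2$, and put $C_{k-1}$ and $C_k$ at $L$ and $L+s$. As $L\to\infty$, the ratio $t_i/L^2$ tends to $1/(5k)$ on $C_1$ and to $1-1/(5k)$ on the last two clusters. Hence
$$\frac{\theta(A,B)}{\theta(C_{k-1},C_k)}\to\frac{(5k-1)^2}{s^2}>1.$$
For large $L$ we get $\rho_{\rm split}>\rho_{\rm merge}$, so the instance is unrecoverable by Lemma 3.3.

(c) Here $s\ge320k$. Let $\rho_{\rm split}<\rho<\rho_{\rm merge}$, so that $\rho<2$ by (P3). Let $\mathcal S$ be a maximizer. It suffices to show that $\mathcal S$ splits no cluster. Its parts are then unions of clusters, and $W(C_\ell,C_{\ell'})<0$ for $\ell\neq\ell'$ forces $\mathcal S=\mathcal C$.

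Suppose a cluster $C$ of mass $q$ meets the parts $S_1,\dots,S_J$, with $J\ge2$. Put
$$A_j=S_j\cap C,\qquad B_j=C\setminus A_j,\qquad R_j=S_j\setminus C.$$
Choose $j$ with probability $a_j=|A_j|/|C|$, and move all of $C$ into $S_j$. The expected change in $G^\rho$ is
$$\sum_j\Big[W(A_j,B_j)+2a_jW(C,R_j)-2W(A_j,R_j)\Big]=\sum_j|A_j||B_j|\,\Phi_j,$$
where
$$\Phi_j=w(A_j,B_j)-\frac{2|R_j|}{|C|}\big(w(A_j,R_j)-w(B_j,R_j)\big).$$
The second term is read as zero when $R_j$ is empty. We show that every $\Phi_j$ is positive, which contradicts maximality.

Drop the index $j$. If $R$ is empty, then $\Phi>0$ because $\rho>\rho_{\rm split}$. Otherwise put
$$r=|R|/n,\qquad h=\sqrt{d(A,R)}\ge s,\qquad \lambda=t_A\sqrt{\rho/\tau}.$$
Separating $A$ from $R$ cannot improve $\mathcal S$. So $w(A,R)\ge0$, that is,
$$h^2\le\rho\,t_At_R/\tau=\lambda^2t_R/t_A. \tag{7}$$

*Step 1: $\lambda$ is large.* By (7) and (P1), $h\le\lambda(1+h/\sqrt{t_A})$. With (F2), this gives
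$$\frac1\lambda\le\frac1h+\frac1{\sqrt{t_A}}\le\frac{2}{s\sqrt{1-q}}.$$
The function $q\sqrt{1-q}$ is concave. Checking the endpoints of $[\frac1{10k},1-\frac1{10k}]$ shows that it is at least $\sqrt{0.95}/(10k)$ on this interval. Hence $q\lambda\ge16\sqrt{0.95}>15$.

*Step 2: $R$ attracts $A$ only slightly more than $B$.* By (P1), $t_A-t_B\le2\sqrt{t_A}$ and $d(B,R)-d(A,R)\le2h+1$. Also $rt_R\le\tau$, so (7) gives $rh\le\sqrt{\rho t_A}$. Therefore
$$r\big(w(A,R)-w(B,R)\big)\le2\rho\sqrt{t_A}+2\sqrt{\rho t_A}+1\le7\lambda+1.$$
The last step uses $\sqrt\rho<\sqrt2$ and $\sqrt{\rho t_A}=\lambda\sqrt{\tau/t_A}\le\sqrt2\,\lambda$.

*Step 3: $A$ and $B$ attract each other strongly.* Since $t_A\ge s^2/20$ and $s\ge640$,
$$w(A,B)\ge\lambda^2t_B/t_A-1\ge\lambda^2\big(1-2/\sqrt{t_A}\big)-1\ge0.98\lambda^2-1.$$

Steps 2 and 3 give $q^2\Phi\ge0.98(q\lambda)^2-14q\lambda-3$. This is positive for $q\lambda\ge15$, which holds by Step 1. $\square$

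*Proof of Theorem 3.7.* Here $s\ge64$. Put $U^*=4\eta^*=s^2\sqrt{s^2+9}/10$.

(a) Suppose $U<U^*$, and let $T=\max_it_i\le U$. We have $\rho_{\rm pair}\ge\tau s^2/T^2$. By Lemma 3.3, it suffices to show that every cut with $\delta=d(A,B)>0$ satisfies
$$t_At_B/\delta>T^2/s^2. \tag{8}$$
Use the notation from the proof of Lemma 3.4, and label the sides so that $d(A,R)\le d(B,R)$. Put $u=p\,d(A,R)\ge ps^2$. Both $u_A$ and $u_B$ are at least $u$, so (4) gives
$$t_At_B\ge u^2+uq\delta\ge\delta\,u(u+q).$$

*Case 1: $u\ge s^2/10$.* Then $u+q\ge(s^2+9)/10$. This is immediate if $q\ge0.9$, and otherwise follows from $u+q\ge1+p(s^2-1)$ with $p>0.1$. Hence $t_At_B/\delta\ge(U^*)^2/s^2$, which gives (8).

*Case 2: $u<s^2/10$.* We have $u=\sum_{C_\ell\ne C}p_\ell\,d(A,C_\ell)$, and each of the $k-1$ terms is at least $s^2/(10k)$. So each term is less than $2s^2/(10k)$, and $d(A,C_\ell)<2s^2$ for every $C_\ell\neq C$. By (F1), the same bound holds for $C$, and $t_A\le1+s^2/10$. By (P1), every point $i$ satisfies
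$$\sqrt{t_i}\le1+\sqrt2s+\sqrt{1+s^2/10}\le1.77s.$$
Thus $T<3.2s^2\le s^3/20$. By (F2), $t_At_B/\delta\ge s^4/400>T^2/s^2$, which is (8).

Now suppose $U>U^*$. Start from (5), and move a set $A$ forming a rational fraction $a$ of $C_1$ to a new site. Choose this site in $\operatorname{span}(e_1,e_{k+1})$, with norm $s/\sqrt2$ and at distance $1$ from $\mathbf z_1$. Distances between clusters are unchanged, so the instance remains separated and regular. Let $B=C_1\setminus A$. As $k\to\infty$ and then $a\to0$,
$$t_A\to(s^2+9)/10,\qquad t_B\to s^2/10,\qquad t_{C_{k-1}}=t_{C_k}\to U.$$
Hence $\theta(A,B)/\theta(C_{k-1},C_k)\to(U/U^*)^2>1$. For suitable $a$ and $k$, the instance is unrecoverable.

(b) Suppose an instance in $\mathbb R^m$ has an empty window. Theorem 3.6(a) gives $5k>s-4$, so $k/2>s/11$. Lemma 3.3 and (6) give
$$2\sigma^2s^2/U^2\le\rho_{\rm pair}\le\rho_{\rm split}<2/\sigma^2,$$
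so $U>s\sigma^2$.

Put $y=(k/2)^{1/m}\ge1$. By comparing volumes, the ball of radius $s(y-1)/2$ around $\mu_X$ contains at most $y^m=k/2$ points at mutual distance at least $s$. So at least $k/2$ clusters, of total mass at least $1/20$, lie outside this ball. Together with (F3), this gives
$$\sigma^2\ge0.0475\,s^2\max\{1,(y-1)/2\}^2\ge0.0475\,s^2y^2/9.$$
Since $y^2\ge s^{2/m}/121$, we obtain $U>(0.0475/1089)\,s^{3+2/m}$. This proves the first claim.

For the second claim, take $k=\lceil s\rceil$. In the ball of radius $(s+1)s^{1/m}$ around the origin, choose a maximal set of sites at mutual distance at least $s+1$. The balls of radius $s+1$ around these sites cover that ball, so there are at least $s$ sites.

Put $C_1,\dots,C_{k-2}$ on distinct sites. Move half of $C_1$ to a point at distance $1$ from its site, which defines a cut $(A,B)$. All these points lie within $Q=2s^{1+1/m}$ of the origin. Put $C_{k-1}$ and $C_k$ at $Le_1$ and $(L+s)e_1$, where $L=4Q\sqrt s\ge32Q$. The instance is $\gamma$-separated.

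The last two clusters have total mass at most $1/(5s)$. Their distances to all other clusters lie in $[31L/32,\,17L/16]$. Hence
$$t_A,\,t_B\le4Q^2+\frac{(17L/16)^2}{5s}<\frac{L^2}{2s},\qquad t_{C_{k-1}},\,t_{C_k}>0.9L^2.$$
It follows that $\theta(A,B)>3\,\theta(C_{k-1},C_k)$, so the instance is unrecoverable. Every $t_i$ is at most $2L^2=128s^{3+2/m}$. The instance is therefore $\eta$-regular whenever $\eta\ge1024(1+\gamma)^{3+2/m}$. $\square$

*Proof of Corollary 3.8.* By (F1) and (P1), each cluster has diameter at most $2=b$. For $\varepsilon\in[b,(1+\gamma)b)$, the $\varepsilon$-ball of a point therefore contains exactly the points of its own cluster. Every point is core, and DB-SCAN returns $\mathcal C$. Since $\rho\in\mathcal W$, every other candidate has a lower score. $\square$

**Remark A.1** (The 51% condition). Construction (5) satisfies the original condition of [GM] once every cluster has at least three points. So $\rho_+$ is optimal for that class too.

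In the other constructions, put each cluster other than $C_1$ on a single site. Put $C_1$ on three collinear sites spaced $1/2$ apart, carrying fractions $f/2$, $1-f$ and $f/2$ of it, with $f<0.98$ rational. On the line, use the sites $-1,-\frac12,0$. Elsewhere, center the sites at the position of $C_1$, along a new coordinate when the dimension is unrestricted. For large $n$ the 51% condition holds. The mirror-symmetric bisection of $C_1$ has $d(A,B)=(f+f^2)/2$, which exceeds $0.97$ when $f$ is close to $0.98$. The values of $t$ and $\tau$ are unchanged to leading order. Each lower bound on $\rho_{\rm split}$ thus retains asymptotically at least 97% of its value, as stated in the Discussion.
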